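\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\LD}{LDim}
\DeclareMathOperator{\dist}{dist}

\title{Nearly Linear Private Sanitization of Littlestone Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sanitizer privately replaces a sample by a synthetic one on which
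every concept of a given class has nearly the same frequency. A class
can be sanitized exactly when its Littlestone dimension $d$ is finite
(Ghazi et al., STOC 2021). Moran and Yan (2026) showed that $\tO(d)$
examples suffice to learn one concept privately. We prove nearly linear
bounds for sanitizing the whole class. With $v$ and $v^*$ the VC and
dual VC dimensions, $\tO(d\sqrt{vv^*})$ examples suffice on every
domain. The exponent of $d$ is optimal already for $v=2$. On a finite
domain $\cX$ the bound improves to
$\tO(d+\sqrt{dvv^*})\le\tO(d\sqrt{v^*})$, times $(\log\log|\cX|)^2$.
This replaces both cardinalities in the bound for private multiplicative
weights by combinatorial dimensions, and it matches the fingerprinting
lower bound up to logarithmic factors.

The proof rests on two tools. The first reduces sanitization to about
$v^*$ calls to a learner, up to doubly logarithmic factors in $|\cX|$,
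where multiplicative weights needs $\log|\cX|$ calls. The second is a
flattened version of the structural exponential mechanism. It answers
$k$ adaptive calls from $\tO(d+\sqrt{kdv})$ examples, where composition
needs $\tO(d\sqrt k)$.
\end{abstract}

\section{Introduction}

Two tasks have shaped the theory of differential privacy~\cite{DR14}.
In \emph{private learning}, the algorithm looks for one concept in a
class $\cH\subseteq\{0,1\}^{\cX}$ that fits a labeled sample. In
\emph{sanitization}, also called private query release or synthetic
data generation~\cite{BLR08}, it publishes a dataset that approximately
preserves the frequencies of all concepts in $\cH$ at once.

Both tasks are possible exactly when the Littlestone dimension $d$ of
$\cH$ is finite~\cite{ALBMM22,BLM20,GGKM21}. For learning, the worst
case is now also understood quantitatively. Moran and Yan~\cite{MY26}
introduced the structural exponential mechanism and used it to prove an
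upper bound of $O(d\log d)$. Stemmer and Tsfadia~\cite{ST26} showed
that a linear dependence on $d$ is needed even in VC dimension two.

General sanitizers run a learner many times, each time to find a concept
on which the current synthetic data is wrong. Private multiplicative
weights~\cite{HR10} takes about $\log|\cX|$ rounds and uses
$\tO(\log|\cH|\sqrt{\log|\cX|})$ examples. Bousquet, Livni, and
Moran~\cite{BLM20} replaced the number of rounds by the dual
Littlestone dimension $d^*$, and Ghazi et al.~\cite{GGKM21} deduced a
bound polynomial in $d$ and $d^*$. Even with a nearly linear learner,
this approach gives $d\sqrt{d^*}$, which can be exponential in $d$ for
very simple classes. For prefix queries on strings of length $L$, the
VC dimension is at most two and $d=O(\log L)$, but $d^*\ge L$.
Removing the cardinalities from such bounds is part of Vadhan's question
on the complexity of query release~\cite{Vad17}; see the discussion
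in~\cite{GGKM21}. We study three aspects of it.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Dimension:} Is sanitization, like learning, nearly linear in $d$?
\item \textbf{Rounds:} How many calls to a learner does a sanitizer need?
\item \textbf{Repetition:} Must every call pay the full price of $d$?
\end{enumerate}

One more parameter has to enter. A class of dual VC dimension $v^*$
contains $v^*$ one-way marginals, and releasing them takes
$\widetilde\Omega(\sqrt{v^*})$ examples~\cite{BUV14}. We show that, once
the VC dimensions are accounted for, sanitization is nearly linear in
$d$ and does not depend on $d^*$ (Theorem~\ref{thm:main}). About $v^*$
calls suffice, up to doubly logarithmic factors in the domain size
(Theorem~\ref{thm:calls}). Repeated calls can also share the cost of the
Littlestone dimension (Theorem~\ref{thm:mechanism}).

\section{Main Results}

Throughout, $\cH$ has Littlestone dimension $1\le d<\infty$, VC dimension
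$v$, and dual VC dimension at most $v^*$, where $v^*\ge1$. A sample is a
sequence $S=(x_1,\ldots,x_n)\in\cX^n$. We call $i\in[n]$ a \emph{slot},
and two samples are neighbors if they differ in one slot. We assume
$0<\alpha,\delta<1$ and $0<\eps\le1$.

An \emph{$\alpha$-sanitizer} maps every $S$, with probability at least
$9/10$, to a sequence $(y_1,\ldots,y_n)\in\cX^n$ such that
\[
\Bigl|\sum_{i=1}^n h(x_i)-\sum_{i=1}^n h(y_i)\Bigr|\le\alpha n
\qquad\text{for all }h\in\cH.
\]
For a finite domain put
\[
\ell=2+\lceil\log_2\log_2(1+|\cX|)\rceil .
\]
The notation $\tO$ hides factors polylogarithmic in its argument and in
$1/\delta$. A bound on $n$ means that every $n$ at least that large
suffices. We make no claim about running time.

\subsection{Nearly Linear Sanitization}

\begin{theorem}[Private sanitization of Littlestone classes]\label{thm:main}
The class $\cH$ has an $(\eps,\delta)$-differentially private
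$\alpha$-sanitizer with
\begin{enumerate}
\item[(i)] $\displaystyle n=\tO\Bigl(\frac{d\sqrt{v\,v^*}}{\alpha^2\eps}\Bigr)$ on every domain;
\item[(ii)] $\displaystyle n=\tO\Bigl(\ell^2\,\frac{d+\sqrt{d\,v\,v^*}}{\alpha^2\eps}\Bigr)
\le\tO\Bigl(\ell^2\,\frac{d\sqrt{v^*}}{\alpha^2\eps}\Bigr)$ on a finite domain.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:finite} and part (i) in
Section~\ref{sec:infinite}.

\paragraph{Optimality on finite domains.}
If examples are $b$-bit strings, then $\ell=O(\log b)$. Since
$d\le\log_2|\cH|$ and $v^*\le b$, part (ii) recovers the bound of Hardt
and Rothblum up to logarithmic factors, and it is smaller whenever
either inequality is far from tight. Bun, Ullman, and
Vadhan~\cite{BUV14} constructed classes on $\{0,1\}^b$ that require
$\widetilde\Omega(\log|\cH|\sqrt b/(\alpha^2\eps))$ examples. Hence
$d\sqrt{v^*}/(\alpha^2\eps)$ is the correct worst-case bound, jointly in
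its four parameters, up to logarithmic factors.

\paragraph{Optimality on arbitrary domains.}
For bounded $v$, the dimension $v^*$ is bounded too, and part (i) gives
$\tO(d)$ at constant $\alpha$ and $\eps$. This is tight. The classes
of~\cite{ST26} have $v\le2$ and need $\Omega(d\log d)$ examples to
learn, at constant accuracy and polynomially small $\delta$. A sanitizer
for $\{(x,y)\mapsto h(x)\oplus y:h\in\cH\}$ gives a learner for $\cH$,
and this class has the same $v$ and $d$ as $\cH$.

One gap remains. We do not know whether $\tO(d\sqrt{v^*})$ examples
suffice with no dependence on the domain. Part (i) exceeds this bound by
a factor of $\sqrt v$.

\subsection{From Learning to Sanitization in Few Calls}

Our sanitizer for finite domains sees the sample only through the
following requests. Each is an instance of empirical risk minimization.

\begin{definition}[Comparisons]
A \emph{comparison} consists of public maps
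$\varphi_i,\psi_i:\cX\to\cX$ for $i\in[n]$. The \emph{gap} of a
predictor $g$ is
\[
q(g)=\sum_{i=1}^n\bigl[g(\varphi_i(x_i))-g(\psi_i(x_i))\bigr].
\]
An answer $(g,\widehat q)$ is \emph{$\alpha$-accurate} if
$|q(g)|\ge\max_{h\in\cH}|q(h)|-\alpha n$ and
$|\widehat q-q(g)|\le\alpha n$.
\end{definition}

\begin{theorem}[Sanitization from few comparisons]\label{thm:calls}
Let $\cX$ be finite, let $\cF\subseteq\{0,1\}^{\cX}$ have dual VC
dimension at most $w\ge1$, and let $n\ge C(1+\VC(\cF))/\alpha^2$ for a
universal constant $C$. There is a deterministic procedure that asks
\[
O\!\left(\frac{\ell w}{\alpha}+\frac{w}{\alpha^2}\log\frac{2w}{\alpha}\right)
\]
comparisons and has no other access to $S$. If all answers are
$\alpha$-accurate and use predictors from $\cF$, it outputs a synthetic
sample with error at most $5\ell\alpha n$ on every $h\in\cH$.
\end{theorem}

This theorem makes no use of Littlestone dimension, so any private
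learner can supply the answers.

\begin{corollary}[A black-box reduction]\label{cor:blackbox}
Let $\cX$ be finite and $\alpha'=\alpha/(5\ell)$. Let $k$ be the bound
of Theorem~\ref{thm:calls} for $w=v^*$ and accuracy $\alpha'$. Suppose
$\cH$ has a $(1,\delta/(100k))$-private proper agnostic learner that uses
$m\ge v/\alpha'^2$ examples and has excess error $\alpha'/4$ and failure
probability $1/(100k)$. Then $\cH$ has an $(\eps,\delta)$-private
$\alpha$-sanitizer with
\[
n=\tO\bigl(m\,\ell\sqrt{v^*}/(\alpha\eps)\bigr).
\]
\end{corollary}

The proof is in Appendix~\ref{sec:blackbox}. The overhead
$\ell\sqrt{v^*}$ takes the place of $\sqrt{\log|\cX|}$ in~\cite{HR10}
and of $\sqrt{d^*}$ in the approach of~\cite{BLM20}.

\subsection{A Flattened Structural Mechanism}

\begin{theorem}[Answering many comparisons]\label{thm:mechanism}
On every domain there is a class $\cU\supseteq\cH$, of VC dimension
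$O(v)$ and dual VC dimension $O(v^*\log(2v^*))$, with the following
property. For every $k$, an $(\eps,\delta)$-private mechanism answers $k$
adaptively chosen comparisons with predictors from $\cU$, using
\[
n=\tO\!\left(\frac{d+\sqrt{k\,d\,v}}{\alpha\eps}\right)
\]
examples. With probability at least $19/20$, all its answers are
$\alpha$-accurate.
\end{theorem}

For $k=1$ this is the nearly linear bound of~\cite{MY26}. Composing
$k$ runs of that mechanism costs $\tO(d\sqrt k)$. In
Theorem~\ref{thm:mechanism}, the first $d/v$ calls together cost no more
than one, up to logarithmic factors. The proof is in
Section~\ref{sec:mechanism}.

\section{Technical Overview}

\subsection{Flattening: Few Examples Pay for the Rank}

Moran and Yan attach to each labeling of the sample a finite set of
candidates, weighted exponentially by rank. The total weight of a
labeling lies between $1$ and $2^{\tO(d)}$. To overcome this spread,
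their mechanism gives each example an influence of about $d/n$ on the
logarithm of the output probabilities.

There are only $n^{O(v)}$ labelings, however. If their weights were
equal, an influence of about $v/n$ would be enough. Making them exactly
equal is not stable under a change of one example. We therefore divide
the weight of a candidate $g$ by the weight of its neighborhood,
\[
N_\eta(g)=\sum_{g'}\operatorname{weight}(g')\,e^{-\eta\dist(g,g')},
\qquad \eta\approx d/n,
\]
where $\dist$ counts disagreements on the sample. Afterwards every
labeling has weight $O(1)$, and some nearly optimal labeling has weight
$n^{-O(v)}$. Dividing by a smoothed density is a familiar way to count
clusters; see, for example,~\cite{LC12}.

An example affects $N_\eta(g)$ only if it separates $g$ from its typical
neighbors. We draw $\eta$ together with $g$, and an integration by parts
shows that, in expectation, only about a $v/d$ fraction of the examples
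do so. We also release one random neighbor of $g$, so that each example
can count how often it has been involved, and we retire examples whose
count is too large. This form of accounting
follows~\cite{KMS21,FZ21,CL23}. Over $k$ calls, the squared influences of
one example sum to about $(d/n)^2(1+kv/d)$.

\subsection{Finite Domains: Halving the Description Length}

Suppose the examples lie in a public set of size $e^L$. The reweighting
method of Chazelle and Welzl~\cite{CW89} gives a rounding of this set to
about $e^{L/4}$ representatives, under which each concept changes value
on only an $e^{-\Omega(L/v^*)}$ fraction of the points.

We compare the sample with its rounding. If no concept has a large gap,
we keep the rounded sample. Otherwise we obtain a concept that changes
value on many examples. Each of these examples then lies in a public set
that is smaller by a factor of $e^{\Omega(L/v^*)}$, and we round again
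inside that set. This happens only $O(v^*)$ times to any example.

Thus $O(v^*)$ comparisons halve $L$. After $\ell$ repetitions we reach
$L=\tO(v^*)$, and multiplicative weights finishes in $\tO(v^*)$ rounds.

\subsection{Arbitrary Domains: A Private Net}

To pass to a finite domain, we privately build a finite set $Y$ such that
concepts that agree on $Y$ nearly agree on $S$. In~\cite{ABM19}, public
examples play this role.

We draw $\tO(v^*)$ sets that contain many examples and avoid $Y$, and add
to $Y$ one point from each cell they define. By uniform convergence in
the dual class, this removes a constant fraction of the weight of such
sets. The step is in the spirit of Clarkson's algorithm~\cite{Cla95} and
of boosting for queries~\cite{DRV10}.

The rank ensures that the process ends. Candidates created by the new
points have negligible weight, so $\tO(d)$ steps are enough. This makes
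$k=\tO(dv^*)$ draws, and flattening reduces their cost to
$\sqrt{kdv}=\tO(d\sqrt{vv^*})$.

\section{Technical Preliminaries}

Logarithms without a subscript are natural. We identify a predictor with
the set on which it equals $1$. The \emph{cells} of finitely many
predictors are the maximal nonempty sets on which all of them are
constant. A \emph{version space} of a class is the subclass consistent
with finitely many labeled points. We write $|\mu|$ for the total mass of
a finitely supported measure. All arbitrary choices follow fixed rules
that do not depend on the sample.

\subsection{VC Classes}

The dual of a class $\cF$ consists of the functions $f\mapsto f(x)$ for
$x\in\cX$. We use the following facts about a class of VC dimension at
most $p\ge1$ and a finitely supported distribution $P$ on its domain.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The class has at most $(m+1)^p$ labelings on $m$ points (Sauer's
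lemma), and its dual VC dimension is less than $2^{p+1}$~\cite{Ass83}.
\item With probability $1-\beta$, a sample of size
$O((p\log(2/\tau)+\log(1/\beta))/\tau)$ from $P$ meets every member of
measure greater than $\tau$~\cite{HW87}.
\item For every $n\ge Cp/\alpha^2$, some $n$ points from the support of
$P$ approximate the measure of every member within $\alpha$~\cite{Tal94}.
\item A subclass that is $\tau$-separated in $L_1(P)$ has at most
$e(p+1)(2e/\tau)^p$ members~\cite{Hau95}.
\end{enumerate}

\subsection{The Output Universe and Its Weights}

Let $\cG=\{h\oplus h':h,h'\in\cH\cup\{\mathbf0\}\}$. It contains $\cH$ and
$\mathbf0$. We have $\VC(\cG)=O(v)$ by Sauer's lemma, and
$\LD(\cG)=O(d)$ by~\cite{GGKM21b}. Fix an integer $D=O(d)$ with
$D\ge\LD(\cG)$. By Fact~2, we may take $D$ so large that, for every class
of VC dimension $\VC(\cG)$ and every $P$, some $D$ points meet all members
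of measure greater than $1/3$.

Let $\cU$ consist of the predictors that agree with some member of $\cG$
on each set of at most $D+1$ points.

\begin{lemma}[Dimensions of the universe]\label{lem:universe}
$\VC(\cU)=\VC(\cG)$, and $\cU$ has dual VC dimension $O(v^*\log(2v^*))$.
\end{lemma}

\begin{proof}
If $\cU$ shattered $\VC(\cG)+1\le D+1$ points, so would $\cG$.

For the dual bound we use the majority argument of~\cite{MYe16}. Suppose
$g_1,\ldots,g_w\in\cU$ have $2^w$ cells, and let $X_0$ contain one point
of each. Fix $j$ and a distribution $P$ on $X_0$. Choose $D$ points that
meet every set $f\oplus g_j$, $f\in\cG$, of measure greater than $1/3$.
Some $f\in\cG$ agrees with $g_j$ on these points, so
$P(f\ne g_j)\le1/3$.

By the minimax theorem, some distribution on $\cG$ agrees with $g_j$ at
each point of $X_0$ with probability at least $2/3$. The majority of
$18w$ draws from it fails at a given point with probability at most
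$e^{-w}<2^{-w}$. So on $X_0$, each $g_j$ is a majority of $18w$ members
of $\cG$. The points of $X_0$ are therefore separated by $36w^2$ members
of $\cH$, and $2^w\le(36w^2+1)^{v^*}$.
\end{proof}

The next lemma is all that we take from Moran and Yan. Put $B=2(D+1)$.

\begin{lemma}[{\cite[Algorithm~3, Lemmas~10 and~11]{MY26}}]\label{lem:MY}
There are a rank $\rho:\cU\to\{0,\ldots,D\}$, sets $Q_g\subseteq\cU$ for
$g\in\cU$, and a set $\cD(V)\subseteq V$ for each nonempty version space
$V$ of $\cU$, with these properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] Each $f\in V\setminus\cD(V)$ lies in $Q_g$ for some
$g\in\cD(V)$ with $\rho(g)>\rho(f)$.
\item[(b)] $\cD(V)$ has at most $B^{D-s}$ members of rank $s$. For every
$g\in\cU$ and $t\ge1$, the set $\cD(V)\cap Q_g$ has at most $B^t$ members
of rank $\rho(g)-t$.
\end{enumerate}
\end{lemma}

The statement in~\cite{MY26} takes $D$ equal to the Littlestone
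dimension. To obtain our version, apply it to the product of $\cG$ with
all labelings of $D-\LD(\cG)$ new points, and keep the version spaces
that label the new points by $0$.

Fix $0<\gamma\le1/16$ and put $K=2B/\gamma$. Let $\mu_V$ give weight
$K^{\rho(g)}$ to each $g\in\cD(V)$ and zero to all other predictors. Put
$\mu_\emptyset=0$.

\begin{lemma}[Structural weights]\label{lem:weights}
Let $V$ be a nonempty version space of $\cU$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $1\le|\mu_V|\le2K^D$.
\item[(b)] If $V'\subseteq V$ is a version space, then $\mu_{V'}$ is at
most the restriction of $\mu_V$ to $V'$ plus a measure of mass at most
$\gamma|\mu_V|$.
\item[(c)] If $V$ is partitioned into at most four version spaces $V_j$,
then $\|\mu_V-\sum_j\mu_{V_j}\|_1\le6\gamma|\mu_V|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\cD(V)$ is nonempty by Lemma~\ref{lem:MY}(a), and
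$|\mu_V|\le\sum_sB^{D-s}K^s\le2K^D$. For any two version spaces $V$ and
$V'$, Lemma~\ref{lem:MY}(a) for $V$ and Lemma~\ref{lem:MY}(b) for $V'$
give
\begin{equation}\label{eq:new}
\mu_{V'}\bigl(V\setminus\cD(V)\bigr)
\le\sum_{g\in\cD(V)}K^{\rho(g)}\sum_{t\ge1}(B/K)^t\le\gamma|\mu_V|.
\end{equation}
This proves (b). In (c), the predictors that occur in some $\cD(V_j)$ but
not in $\cD(V)$ weigh at most $4\gamma|\mu_V|$. In particular
$\sum_j|\mu_{V_j}|\le2|\mu_V|$. By \eqref{eq:new} with the roles
reversed, the members of $\cD(V)$ that occur in no $\cD(V_j)$ weigh at
most $\gamma\sum_j|\mu_{V_j}|\le2\gamma|\mu_V|$.
\end{proof}

\subsection{Privacy Accounting}

The following lemma lets the privacy cost of a round depend on its
outcome. It is close to the tools of~\cite{FZ21,CL23}, and we prove the
form we need.

\begin{lemma}[Charging]\label{lem:charging}
Consider two adaptive processes with a bounded number of rounds. Suppose
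that, after any common history, the laws $P_t$ and $P'_t$ of the next
outcome satisfy $P'_t\propto e^{b_t}P_t$ with $|b_t|\le\theta$. Suppose
there are charges $0\le c_t\le\theta^2$, depending on the history and the
outcome, such that $\E_{P_t}b_t^2\le\E_{P_t}c_t$ and
$\sum_tc_t\le\sigma^2$ on every transcript. If
\[
\theta\le\frac{\eps}{16\log(e/\delta)}
\qquad\text{and}\qquad
\sigma^2\le\frac{\eps^2}{32\log(e/\delta)},
\]
then the two transcripts are $(\eps,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}
The densities differ by a factor of at most $e^{2\theta}$, so
$\E b_t^2\le2\E c_t$ under both laws. We use only this symmetric
condition, so it suffices to treat one direction.

Put $a=2\log(e/\delta)/\eps$. Then $a\ge1$ and $a\theta\le1/8$. The
privacy loss of a round is $Z=\log(P/P')=-b+\log\E e^b$, with
expectations under $P$. By Jensen's inequality and the bound
$e^y\le1+y+y^2$ for $|y|\le1$,
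\[
\E e^{aZ-8a^2c}\le\E e^{ab}\cdot\E e^{-ab-8a^2c}
\le\exp\bigl(3a^2\E b^2-8a^2\E c+128a^4\theta^2\E c\bigr)\le1 .
\]
Multiplying over the rounds and applying Markov's inequality, the total
loss exceeds $\eps$ with probability at most
$\exp(-a\eps+8a^2\sigma^2)\le\delta$.
\end{proof}

\section{Proof of the Flattened Mechanism}\label{sec:mechanism}

We define the mechanism in a form general enough for
Section~\ref{sec:infinite}. It makes at most $k$ draws. Let $C_1$ and
$C_2$ be sufficiently large universal constants. Take
$\gamma=\delta/(C_1n^2)$ and set
\[
T=(2n+1)^{\VC(\cU)},\qquad
\kappa=\lceil\log(1000n^2T)\rceil,\qquad
\Lambda=\max\{\kappa,\log(2K^D)\},
\]
\[
\eta_0=\frac{\Lambda}{\alpha n},\qquad
\xi=\frac{4\kappa}{\alpha n},\qquad
\lambda=\frac{10\kappa}{\eta_0},\qquad
R=\Bigl\lceil\frac{2000k\kappa}{\Lambda}\Bigr\rceil .
\]
Thus $\kappa=O(v\log n)$ and $\Lambda=O(d\log(dn/\delta))$. We assume
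\begin{equation}\label{eq:n}
n\ge C_2\,\frac{\Lambda+\sqrt{k\kappa\Lambda}}{\alpha\eps}\,\log\frac e\delta .
\end{equation}
This holds for $n=\tO((d+\sqrt{kdv})/(\alpha\eps))$, and it implies
$k\le n^2$.

\subsection{The Sampling Rule}

The mechanism keeps a secret set $A\subseteq[n]$ of \emph{active} slots,
initially $[n]$. A draw is specified by the following public data, which
may depend on earlier outputs:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item maps $\varphi_i,\psi_i:\cX\to\cX$ for $i\in[n]$;
\item nonempty version spaces $V\subseteq V^\circ$ of $\cU$;
\item a weight $z\ge0$ for a dummy outcome $\bot$;
\item a rule defining a score $s_A$, as described below.
\end{itemize}

The \emph{trace} of $g$ is
$u(g)=\bigl(g(\varphi_i(x_i)),g(\psi_i(x_i))\bigr)_{i\in[n]}$. There are
at most $T$ traces. Let $\dist_A(g,g')$ count the active slots at which
the traces of $g$ and $g'$ differ. The score $s_A(g)$ must depend only on
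the active entries of $u(g)$, and must change by at most $1$ when a slot
is added to $A$. Put $F(g)=e^{\xi s_A(g)}$.

Let $V_u$ be the set of members of $V$ with trace $u$, and define
\[
\nu=\sum_u\mu_{V_u},\qquad
\nu^\circ=\sum_u\mu_{V^\circ_u},\qquad
N_\eta(g)=\sum_{g'}\nu^\circ(g')\,e^{-\eta\dist_A(g,g')}.
\]
We also regard $F$, $N_\eta$, and $\dist_A$ as functions of traces, and we
write $\nu(u)$ for the total weight of the trace $u$. Finally, let
$\pi(\eta)=\lambda e^{-\lambda(\eta-\eta_0)}$ on $[\eta_0,2\eta_0]$. Its
integral lies in $[1/2,1]$.

\begin{algorithm}[H]
\caption{One draw of the flattened structural mechanism}\label{alg:draw}
\begin{algorithmic}[1]
\State Give $\bot$ weight $z$, and give each triple $(g,g',\eta)$ the density
\[
\pi(\eta)\cdot\frac{F(g)\,\nu(g)}{N_\eta(g)}\cdot
\frac{\nu^\circ(g')\,e^{-\eta\dist_A(g,g')}}{N_\eta(g)} .
\]
\State Sample an outcome in proportion to these weights and publish it.
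\State If it is a triple, \emph{expose} each active slot at which $u(g)$ and $u(g')$ differ.
\end{algorithmic}
\end{algorithm}

Draws are grouped into batches of at most $R$. After each batch, slots
that have been exposed at least $R$ times are removed from $A$. Hence no
slot is exposed more than $2R$ times. After a draw, the mechanism may also
publish
\[
q_A(g)=\sum_{i\in A}\bigl[g(\varphi_i(x_i))-g(\psi_i(x_i))\bigr]
\]
plus Laplace noise of scale $1/\xi$.

The last factor in Algorithm~\ref{alg:draw} is a probability distribution
over $g'$. So the total weight of $g$ is $F(g)\widetilde\nu(g)$, where
\[
\widetilde\nu(g)=\nu(g)\int_{\eta_0}^{2\eta_0}\frac{\pi(\eta)}{N_\eta(g)}\,d\eta
\]
is its \emph{flattened weight}. The function $N_\eta$ is nonincreasing in
$\eta$, and Lemma~\ref{lem:weights}(b) gives
$N_\eta(u)\ge\nu^\circ(u)\ge\nu(u)/2$. Therefore
\begin{equation}\label{eq:flat}
\frac{\nu(u)}{2N_{\eta_0}(u)}\le\widetilde\nu(u)\le2 .
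\end{equation}

\subsection{Privacy}

\begin{lemma}\label{lem:privacy}
Under \eqref{eq:n}, the published transcript is
$(\eps,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Fix a slot $i$. Besides the true run, consider the \emph{muted} run, in
which $i$ is inactive from the start, and the \emph{reference} run, in
which $i$ is also omitted from all traces. The reference run does not
depend on $x_i$. After a common history, all three runs agree on which of
the other slots are active.

\paragraph{Muted and reference runs.}
Group the predictors by their traces outside slot $i$. In both runs, $F$
and $\dist_A$ depend only on the groups. The muted run splits each group
into at most four version spaces. By Lemma~\ref{lem:weights}(c), this
changes $\nu$ on each group by at most a $6\gamma$ fraction of its mass,
in $L_1$ norm, and the same holds for $\nu^\circ$.

Each $N_\eta(g)$ therefore changes by a factor in $[1-6\gamma,1+6\gamma]$,
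and the weights in Algorithm~\ref{alg:draw} change in $L_1$ norm by an
$O(\gamma)$ fraction of their total. The two laws of a draw are thus within
total variation distance $O(\gamma)$. The Laplace steps have the same law.
Since $k\le n^2$, the transcripts are within distance
$O(k\gamma)\le\delta/20$.

\paragraph{Muted and true runs.}
We apply Lemma~\ref{lem:charging}, with $P_t$ the law in the muted run.
Once $i$ is inactive in the true run, the two laws coincide and we charge
nothing. Consider an earlier draw.

Let $I$ indicate that $u(g)$ and $u(g')$ differ at slot $i$, with $I=0$ on
$\bot$. Let $p=\E[I\mid g,\eta]$ in the muted run. Activating $i$ changes
$\xi s_A(g)$ by at most $\xi$ and adds $I$ to $\dist_A(g,g')$. It multiplies
$N_\eta(g)$ by $\E[e^{-\eta I}\mid g,\eta]$, which lies in
$[e^{-\eta p},1]$ by Jensen's inequality. The weight of $\bot$ is unchanged.
Hence the true law is proportional to $e^bP_t$, where
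\[
|b|\le\xi+\eta I+2\eta p .
\]
Since $\eta\le2\eta_0$ and $\E p^2\le\E I$,
\[
\E b^2\le3\xi^2+60\eta_0^2\,\E I .
\]
We charge $3\xi^2+60\eta_0^2I$ to the draw. A Laplace step has
$|b|\le\xi$, and we charge it $\xi^2$.

As $\xi\le4\eta_0$, we may take $\theta=11\eta_0$. Slot $i$ is exposed
whenever $I=1$, so the charges on any transcript sum to at most
\[
4k\xi^2+120R\eta_0^2=O\!\left(\frac{\Lambda^2+k\kappa\Lambda}{\alpha^2n^2}\right).
\]
By \eqref{eq:n} and Lemma~\ref{lem:charging}, the two runs are
$(\eps/2,\delta/4)$-indistinguishable.

\paragraph{Conclusion.}
Samples that differ only in slot $i$ have the same reference run, so their
muted runs are within total variation distance $\delta/10$. Their true runs
are therefore $(\eps,\delta')$-indistinguishable with
$\delta'=\delta/4+e^{1/2}(\delta/10+\delta/4)\le\delta$.
\end{proof}

\subsection{Few Slots Are Retired}

Let $W=z+\sum_gF(g)\widetilde\nu(g)$ be the total weight in a draw, and let
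$F_{\max}$ be the maximum of $F$ on the support of $\nu$.

\begin{lemma}\label{lem:retired}
Suppose every draw satisfies $W\ge e^{-9\kappa}F_{\max}$. Then, with
probability at least $99/100$, fewer than $\alpha n$ slots become inactive.
\end{lemma}

\begin{proof}
Given $g$ and $\eta$, the expected number of exposed slots is
$-\partial_\eta\log N_\eta(g)$. So the expected number exposed in one draw is
\[
\frac1W\sum_gF(g)\nu(g)\int_{\eta_0}^{2\eta_0}\pi(\eta)\,
\partial_\eta\Bigl(\frac1{N_\eta(g)}\Bigr)\,d\eta .
\]
Integrate by parts, using $\pi'=-\lambda\pi$ and
$\pi(2\eta_0)=\lambda e^{-10\kappa}$, and discard the negative boundary term
at $\eta_0$. The result is at most
\[
\frac\lambda W\sum_gF(g)\widetilde\nu(g)
+\frac{\lambda e^{-10\kappa}}{W}\sum_u\frac{F(u)\nu(u)}{N_{2\eta_0}(u)}
\le\lambda+\frac{\lambda e^{-10\kappa}\cdot2TF_{\max}}{W}\le2\lambda .
\]
The expected total number of exposures is at most $2\lambda k$, and each
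inactive slot accounts for at least $R$ of them. By Markov's inequality,
$\alpha n$ or more slots become inactive with probability at most
$2\lambda k/(R\alpha n)=20k\kappa/(R\Lambda)\le1/100$.
\end{proof}

\subsection{Answering Comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
Answer each comparison by a batch of one draw, with $V=V^\circ=\cU$, $z=0$,
and $s_A=|q_A|$. Return $g$ and the noisy value of $q_A(g)$. Privacy is
Lemma~\ref{lem:privacy}, and the dimensions of $\cU$ are given by
Lemma~\ref{lem:universe}.

Every trace of $\cU$ has $1\le\nu(u)\le e^\Lambda$. Let $s_{\max}$ be the
largest score, and let $u_*$ maximize $\log\nu(u)+\eta_0s_A(u)/2$. Then
\[
s_A(u_*)\ge s_{\max}-2\Lambda/\eta_0=s_{\max}-2\alpha n .
\]
Since $|s_A(u)-s_A(u_*)|\le2\dist_A(u,u_*)$, maximality also gives
$\nu(u)e^{-\eta_0\dist_A(u,u_*)}\le\nu(u_*)$ for every $u$. Hence
$N_{\eta_0}(u_*)\le T\nu(u_*)$, and \eqref{eq:flat} gives
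$\widetilde\nu(u_*)\ge1/(2T)$. It follows that
\[
W\ge\frac{e^{-8\kappa}F_{\max}}{2T}\ge e^{-9\kappa}F_{\max},
\]
so Lemma~\ref{lem:retired} applies.

The traces of score below $s_{\max}-3\alpha n$ have total weight at most
$2Te^{-12\kappa}F_{\max}$, so their probability is at most
$4T^2e^{-4\kappa}$. The Laplace noise exceeds $\alpha n$ in absolute value
with probability $e^{-4\kappa}$. Over $k\le n^2$ draws, these probabilities
sum to less than $1/100$.

Outside these events and the failure event of Lemma~\ref{lem:retired}, we
have $|q_A(f)-q(f)|\le\alpha n$ for every predictor $f$, and all answers are
$5\alpha$-accurate. Replacing $\alpha$ by $\alpha/5$ completes the proof.
\end{proof}

\section{Application to Finite Domains}\label{sec:finite}

\subsection{Rounding a Finite Set}

\begin{lemma}[Rounding]\label{lem:rounding}
There is a universal integer $C_3$ with the following property. Let $\cF$
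have dual VC dimension at most $w\ge1$, let $\Gamma\subseteq\cX$ be finite
and nonempty, and let $0<\tau\le1/2$. Then some map $r:\Gamma\to\Gamma$
satisfies $|r(\Gamma)|\le\tau^{-C_3w}\log(e|\Gamma|)$ and
\[
|\{x\in\Gamma:g(x)\ne g(r(x))\}|\le\tau|\Gamma|
\qquad\text{for every }g\in\cF .
\]
\end{lemma}

\begin{proof}
Restrict $\cF$ to $\Gamma$, and let $N$ be the number of restrictions. By
Fact~1, $\log N\le2^{w+1}\log(1+|\Gamma|)$. Put
$J=\max\{1,\lceil6\log N/\tau\rceil\}$. If $|\Gamma|<J$, take the identity
map. Otherwise split $\Gamma$ into $J$ nonempty blocks, each of size at most
$2|\Gamma|/J$.

We define $r$ one block at a time. Let $e_j(g)$ be the fraction of points
$x$ in block $j$ with $g(x)\ne g(r(x))$. Before treating block $j$, let
$P_j$ be the distribution on $\cF$ proportional to
$\exp(\sum_{i<j}e_i(g))$. Give $\Gamma$ the pseudometric
$P_j(g(x)\ne g(y))$, choose a maximal $\tau/6$-separated subset, and send
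each point of the block to a nearest member of this subset. Then
$\E_{P_j}e_j\le\tau/6$.

Since $e^y\le1+2y$ on $[0,1]$, each block multiplies
$\sum_g\exp(\sum_ie_i(g))$ by at most $1+\tau/3$. Hence, for every $g$,
\[
\sum_{j=1}^Je_j(g)\le\log N+\tau J/3\le\tau J/2 .
\]
So $g$ changes value on at most $\tau|\Gamma|$ points. By Fact~4 for the
dual class, $|r(\Gamma)|\le J\cdot e(w+1)(12e/\tau)^w$, which gives the
stated bound.
\end{proof}

\subsection{Shrinking the Domain}

Call an answer \emph{small} if $|\widehat q|\le3\alpha n$, and \emph{large}
otherwise. For an $\alpha$-accurate answer:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item if it is small, then $|q(h)|\le5\alpha n$ for all $h\in\cH$;
\item if it is large, then $|q(g)|\ge2\alpha n$, and $q(g)$ has the sign of $\widehat q$.
\end{itemize}

Let $L_*=C_4w\log(2w/\alpha)$ for a sufficiently large universal constant
$C_4$. The next procedure takes a public map $\varphi:\cX\to\cX$ with
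$L=\log|\varphi(\cX)|\ge L_*$. It gives up if it receives more than
$M=\lfloor2C_3w/\alpha\rfloor$ large answers.

\begin{algorithm}[H]
\caption{One shrinking phase}\label{alg:shrink}
\begin{algorithmic}[1]
\State Set $\tau\gets e^{-L/(4C_3w)}$, and let $\mathcal P$ be the partition of $\varphi(\cX)$ with one part.
\Loop
\State Apply Lemma~\ref{lem:rounding} to each part of $\mathcal P$, and let $r$ be the combined map.
\State Ask the comparison with $\varphi_i=\varphi$ and $\psi_i=r\circ\varphi$. Receive $(g,\widehat q)$.
\State If the answer is small, \Return $r\circ\varphi$.
\State Split each part of $\mathcal P$ according to whether $g(x)\ne g(r(x))$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Shrinking]\label{lem:shrink}
Given $\alpha$-accurate answers from $\cF$, Algorithm~\ref{alg:shrink} does
not give up. It returns a map $\varphi'$ with $\log|\varphi'(\cX)|\le L/2$
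and
\[
\Bigl|\sum_ih(\varphi(x_i))-\sum_ih(\varphi'(x_i))\Bigr|\le5\alpha n
\qquad\text{for all }h\in\cH .
\]
\end{lemma}

\begin{proof}
Say that $x\in\varphi(\cX)$ is \emph{hit} by a large answer if
$g(x)\ne g(r(x))$. By Lemma~\ref{lem:rounding}, a hit leaves $x$ in a part
whose size is at most $\tau$ times that of its previous part. Parts never
grow, so $x$ is hit at most $L/\log(1/\tau)=4C_3w$ times.

A large answer hits $\varphi(x_i)$ for at least $2\alpha n$ slots $i$. There
are thus at most $4C_3wn/(2\alpha n)$ large answers, and the phase ends with
a small one. This gives the error bound.

The final part of a point is determined by the set of rounds in which it was
hit. So there are at most $(M+1)^{4C_3w}$ parts. The map $r$ takes at most
$e^{L/4}(1+L)$ values on each part. Therefore
\[
\log|\varphi'(\cX)|\le4C_3w\log(M+1)+\frac L4+\log(1+L)\le\frac L2,
\]
where the last step uses $L\ge L_*$.
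\end{proof}

\subsection{From Shrinking to Synthetic Data}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Start with $\varphi$ equal to the identity, and run shrinking phases until
$\Gamma=\varphi(\cX)$ has $\log|\Gamma|<L_*$. This takes at most $\ell-1$
phases of $O(w/\alpha)$ comparisons each.

We finish with multiplicative weights~\cite{HR10}. Let $P$ be the empirical
distribution of the points $\varphi(x_i)$, and let $p$ be a public
distribution on $\Gamma$, initially uniform. By Fact~3, choose
$y_1,\ldots,y_n$ that approximate $p$ within $\alpha$ on $\cF$. Ask the
comparison with $\varphi_i=\varphi$ and $\psi_i\equiv y_i$. If the answer is
small, output $(y_1,\ldots,y_n)$.

If it is large, then $s\,(P(g)-p(g))\ge\alpha$, where $s$ is the sign of
$\widehat q$. Multiply $p$ by $e^{s\alpha g}$, normalize, and repeat. By
Hoeffding's lemma, this lowers $\mathrm{KL}(P\|p)$ by at least
$\alpha^2-\alpha^2/8$. The divergence starts below $L_*$, so there are at
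most $2L_*/\alpha^2$ large answers.

Each phase, and the last step, adds error at most $5\alpha n$, for a total
of at most $5\ell\alpha n$. If inaccurate answers cause any of these limits
to be exceeded, the procedure stops and outputs a fixed sample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Theorem~\ref{thm:calls} with $\cF=\cU$ and accuracy
$\alpha'=\alpha/(5\ell)$. By Lemma~\ref{lem:universe}, it asks
$k=\tO(v^*\ell^2/\alpha^2)$ comparisons. Theorem~\ref{thm:mechanism} answers
them privately with
\[
n=\tO\!\left(\frac{d+\sqrt{kdv}}{\alpha'\eps}\right)
=\tO\!\left(\frac{\ell d}{\alpha\eps}+\frac{\ell^2\sqrt{dvv^*}}{\alpha^2\eps}\right).
\]
Since $v\le d$, this also meets the requirement
$n\ge C(1+\VC(\cU))/\alpha'^2$. The output is a function of the answers, so
it is private. It is accurate with probability at least $19/20$.
\end{proof}

\section{Application to Arbitrary Domains}\label{sec:infinite}

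\subsection{Constructing the Net}

\begin{lemma}[Private net]\label{lem:net}
With $n=\tO\bigl(d\sqrt{vv^*}/(\alpha^{3/2}\eps)\bigr)$, an
$(\eps,\delta)$-private algorithm outputs a set $Y\subseteq\cX$ of size at
most $2^{n^2}$. With probability at least $19/20$, it meets every $f\in\cG$
with $\sum_if(x_i)\ge5\alpha n$.
\end{lemma}

We use the parameters of Section~\ref{sec:mechanism}. Let $w=\tO(v^*)$ bound
the dual VC dimension of $\cU$, and put
$m=\lceil C_5(w\log(2/\alpha)+\log n)/\alpha\rceil$ for a large universal
constant $C_5$. In every draw, $\varphi_i$ and $\psi_i$ are the identity, and
\[
z=e^{-3\kappa},\qquad
s_A(g)=\min\{c_A(g),2\alpha n\}-2\alpha n,\qquad
\text{where }c_A(g)=\sum_{i\in A}g(x_i).
\]
Let $V(Y)$ consist of the members of $\cU$ that vanish on $Y$. It is nonempty
because it contains $\mathbf0$.

\begin{algorithm}[H]
\caption{Private net}\label{alg:net}
\begin{algorithmic}[1]
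\State $Y\gets\emptyset$.
\For{$\lfloor\Lambda/\kappa\rfloor+1$ epochs}
\State $V^\circ\gets V(Y)$.
\For{$4\kappa$ batches}
\State Make $m$ independent draws of Algorithm~\ref{alg:draw} with $V=V(Y)$.
\State Let $g_1,\ldots,g_m$ be their first components, reading $\bot$ as $\mathbf0$.
\State Add to $Y$ one point from each cell of $g_1,\ldots,g_m$.
\EndFor
\EndFor
\State \Return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The number of draws satisfies $4\Lambda m\le k\le8\Lambda m$. Hence $m\le R$,
as required of a batch, and \eqref{eq:n} holds for the stated $n$. The set $Y$
is a function of the transcript, so it is private by Lemma~\ref{lem:privacy}.
Also $|Y|\le(k/m)2^m\le2^k\le2^{n^2}$.

We have $F\le1$ and $W\ge z$, so Lemma~\ref{lem:retired} applies. With
probability at least $99/100$, fewer than $\alpha n$ slots become inactive.

\paragraph{Progress in a batch.}
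Let $P$ be the law of one draw $g_j$ in the batch. For each slot $i$, the batch
adds to $Y$ a point $y_i$ that agrees with $x_i$ on $g_1,\ldots,g_m$. The sets
$\{g:g(y)\ne g(x_i)\}$, for $y\in\cX$, form a class of VC dimension at most
$w$. By Fact~2 and a union bound, with probability at least $99/100$,
\begin{equation}\label{eq:generalize}
P\bigl(g(y_i)\ne g(x_i)\bigr)\le\alpha/16
\end{equation}
for all slots and all batches. We assume this from now on.

Let $M=\sum_gF(g)\widetilde\nu(g)$ before the batch. Let $M'$ be its value once
$Y$ and $A$ have been updated, with $V^\circ$ unchanged. We first update $Y$,
and consider three kinds of predictors.
\begin{itemize}
\item Old predictors with $c_A(g)<\alpha n$ have $F(g)\le e^{-4\kappa}$. By
\eqref{eq:flat}, they contribute at most $2Te^{-4\kappa}\le z$.
\item An old predictor with $c_A(g)\ge\alpha n$ that vanishes on the new $Y$
has $g(y_i)\ne g(x_i)$ for at least $\alpha n$ slots. By \eqref{eq:generalize}
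and Markov's inequality, such predictors have probability at most $1/16$. They
contribute at most $(M+z)/16$.
\item By Lemma~\ref{lem:weights}(b), the new predictors with trace $u$ have
structural weight at most $\gamma\nu(u)$. Since $F$ and $N_\eta$ depend only on
the trace, they contribute at most $\gamma M$ in total.
\end{itemize}
Removing slots from $A$ can only lower $F$ and raise $N_\eta$. Hence
$M'\le M/4+2z$. An epoch starts with $M\le2T\le e^\kappa$, so it ends with
\begin{equation}\label{eq:end}
M\le e^\kappa4^{-4\kappa}+\tfrac83z\le4e^{-3\kappa}.
\end{equation}

\paragraph{Progress in an epoch.}
Suppose that, at the end of the algorithm, some $f\in\cG$ vanishes on $Y$ and
has $c_A(f)\ge4\alpha n$. Both properties then hold throughout the run. Put
$\bar c_A=\min\{c_A,4\alpha n\}$, and define
\[
\Psi(V,A)=\max_{u:\,V_u\ne\emptyset}\bigl[\log|\mu_{V_u}|+\eta_0\,\bar c_A(u)\bigr].
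\]
By Lemma~\ref{lem:weights}(a), and because $f\in V(Y)$, at all times
\begin{equation}\label{eq:range}
4\Lambda\le\Psi(V(Y),A)\le5\Lambda .
\end{equation}

Consider the end of an epoch, with $V=V(Y)$ and the current $A$. We claim that
\begin{equation}\label{eq:drop}
\Psi(V,A)\le\Psi(V^\circ,A)-\kappa .
\end{equation}
Let $u$ attain $\Psi(V,A)$. By \eqref{eq:range}, $\bar c_A(u)\ge3\alpha n$, and
so $F(u)=1$. For every trace $u'$ we have
$\bar c_A(u')\ge\bar c_A(u)-\dist_A(u,u')$. Therefore
\[
N_{\eta_0}(u)=\sum_{u'}\nu^\circ(u')e^{-\eta_0\dist_A(u,u')}
\le Te^{\Psi(V^\circ,A)-\eta_0\bar c_A(u)}
=Te^{\Psi(V^\circ,A)-\Psi(V,A)}\,\nu(u).
\]
If \eqref{eq:drop} failed, then \eqref{eq:flat} would give
$M\ge\widetilde\nu(u)\ge e^{-\kappa}/(2T)>4e^{-3\kappa}$, contrary to
\eqref{eq:end}. This proves the claim.

Removing active slots does not increase $\Psi$. So each epoch lowers
$\Psi(V(Y),A)$ by at least $\kappa$, and all epochs together lower it by more
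than $\Lambda$. This contradicts \eqref{eq:range}. Hence every $f\in\cG$ that
avoids the final $Y$ contains fewer than $4\alpha n$ active examples, and fewer
than $5\alpha n$ examples in all.
\end{proof}

\subsection{From the Net to a Sanitizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Run Lemma~\ref{lem:net} with privacy $(\eps/2,\delta/2)$. Let
$\cH'\subseteq\cH$ contain one concept for each labeling of $Y$ realized by
$\cH$, and let $h'\in\cH'$ be the representative of $h$. The set
$h\oplus h'\in\cG$ avoids $Y$. So, if the net succeeds, $h$ and $h'$ disagree on
fewer than $5\alpha n$ examples, for all $h\in\cH$ simultaneously.

Let $\cX'$ contain one point from each cell of $\cH'$. By Fact~1,
\[
\log|\cX'|\le v^*\log(1+|\cH'|)=O(v^*vn^2),
\]
so the parameter $\ell$ of $\cX'$ is $O(\log n)$. The dimensions of $\cH'$ on
$\cX'$ are at most those of $\cH$. Replace each example by its representative in
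$\cX'$, which preserves every concept in $\cH'$. Then apply part (ii) with
privacy $(\eps/2,\delta/2)$. (If $\cH'$ is a single concept, first add any other
concept of $\cH$ to it, and add to $\cX'$ a point on which the two differ.) The
two stages are $(\eps,\delta)$-private by composition, and they need
\[
n=\tO\!\left(\frac{d\sqrt{vv^*}}{\alpha^{3/2}\eps}
+\frac{d+\sqrt{dvv^*}}{\alpha^2\eps}\right).
\]

Estimate the count of each $h\in\cH$ by the count of $h'$ on the synthetic sample.
With probability at least $9/10$, all these estimates are within $6\alpha n$ of
the counts on $S$. Output, by a fixed rule, a sequence in $\cX^n$ whose counts are
within $6\alpha n$ of all the estimates, or a fixed sequence if there is none. On
the success event $S$ itself qualifies, so the output has error at most
$12\alpha n$. Replacing $\alpha$ by $\alpha/12$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}
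\setlength{\itemsep}{0pt}

\bibitem{ABM19} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.

\bibitem{ALBMM22} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 69(4), 2022.

\bibitem{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 33(3):233--282, 1983.

\bibitem{BLR08} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem{BLM20} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: sequential and private. In \emph{NeurIPS}, 2020.

\bibitem{BNSV15} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

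\bibitem{CW89} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4:467--489, 1989.

\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2):488--499, 1995.

\bibitem{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. In \emph{NeurIPS}, 2023.

\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.

\bibitem{DRV10} C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem{FZ21} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

\bibitem{GGKM21b} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. In \emph{ALT}, 2021.

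\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem{HR10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2):217--232, 1995.

\bibitem{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987. For the stated form, see A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{J. ACM}, 36(4):929--965, 1989.

\bibitem{KMS21} H.~Kaplan, Y.~Mansour, and U.~Stemmer. The sparse vector technique, revisited. In \emph{COLT}, 2021.

\bibitem{LC12} T.~Leinster and C.~A. Cobbold. Measuring diversity: the importance of species similarity. \emph{Ecology}, 93(3):477--489, 2012.

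\bibitem{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem{MYe16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63(3), 2016.

\bibitem{ST26} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem{Tal94} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22(1):28--76, 1994.

\bibitem{Vad17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\appendix
\section{The Black-Box Reduction}\label{sec:blackbox}

\begin{proof}[Proof of Corollary~\ref{cor:blackbox}]
We apply Theorem~\ref{thm:calls} with $\cF=\cH$ and accuracy $\alpha'$. Given a
comparison, generate a labeled example by choosing a uniform slot $i$ and
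returning $(\varphi_i(x_i),1)$ or $(\psi_i(x_i),0)$ with equal probability. The
error of $h$ under this distribution is $1/2-q(h)/(2n)$.

Run the learner on $m$ independent examples of this kind, and again on $m$ fresh
examples with their labels flipped. If both runs succeed, one of the two outputs
has $|q|$ within $\alpha'n/2$ of the maximum over $\cH$. Estimate both gaps to
within $\alpha'n/4$ using the Laplace mechanism, and return the concept whose
estimate is larger in absolute value, together with that estimate. This answer is
$\alpha'$-accurate.

Each run of the learner is a $(1,\delta/(100k))$-private function of $m$ slots
sampled with replacement. By amplification through sampling~\cite{BNSV15}, it is
$(O(m/n),\delta/(100k))$-private once $n$ is a large enough multiple of $m$. Give
each Laplace estimate the privacy parameter
$\eps_0=c\eps/\sqrt{k\log(e/\delta)}$, for a small universal constant $c$, and take
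\[
n\ge\frac{C}{\eps_0}\Bigl(m+\frac{\log(2k)}{\alpha'}\Bigr).
\]
Advanced composition~\cite{DRV10} makes the $4k$ steps $(\eps,\delta)$-private. By a
union bound, all of them succeed with probability at least $9/10$. The condition on
$n$ in Theorem~\ref{thm:calls} follows from $m\ge v/\alpha'^2$. Finally,
$k=\tO(v^*\ell^2/\alpha^2)$ gives the stated sample size.
\end{proof}

\end{document}
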